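\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\intr}{\operatorname{int}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}

\begin{document}

\title{Admissibility of Subvector Tests Under Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Conditional Likelihood Ratio (CLR) test uses constraints on the parameter space while controlling size near the boundary. I determine all convex cones with nonempty interior for which it is admissible in the Gaussian limit experiment. When two or more restrictions are tested, it is admissible if and only if the cone is the orthogonal product of a cone for the parameter of interest and a cone for the nuisance parameter. In every other case a similar test has strictly higher power at every alternative, even when the CLR test is itself exactly similar. A single sign constraint on a correlated nuisance parameter is enough. I then show that integrating the likelihood over the constraint set, instead of maximizing it, gives a test without tuning parameters that is uniformly asymptotically similar and admissible under convex constraints in any dimension.
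\end{abstract}

\section{Introduction}

Constrained extremum estimators are not asymptotically normal at the boundary of the parameter space (Andrews, 1999). Ketz (2018) restores normality with a quasi-unconstrained estimator and brings the constraints back through a Conditional Likelihood Ratio (CLR) test, which conditions on a sufficient statistic for the nuisance parameter as in Moreira (2003). The theoretical case for this test is Ketz's admissibility result, which covers a scalar parameter of interest and a parameter space that is a product of intervals. Fry (2026) establishes uniform size control when the constraints interact, and gives examples in which the CLR test is conservative and therefore dominated. Fry leaves two questions open. For which parameter spaces is the CLR test similar and admissible? And how should a test use constraints that involve nuisance parameters?

I answer the first question for all closed convex cones with nonempty interior, all covariance matrices, and all levels $\alpha<1/2$. For a scalar parameter of interest, conservativeness is essentially the only obstacle to admissibility. For a vector the answer is different. The main result, Proposition~\ref{P:vector}, shows that the CLR test is then admissible only when the standardized cone is a product, in which case the test makes no use of the constraints on the nuisance parameter. Otherwise there is a similar test with strictly higher power at every alternative, whether or not the alternative satisfies the constraints. This applies in the product spaces of Ketz (2018) once the estimators are correlated, and to joint tests in both applications of Fry (2026).

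For the second question, I show that the constraints can always be used admissibly. The test adds to the Wald statistic twice the log of the Gaussian probability of the constraint set, and takes a conditional critical value. Proposition~\ref{P:cdw} proves that it is admissible for every local parameter space that a convex constraint set can generate, including those arising under drifting sequences.

The closest earlier work rests on Matthes and Truax (1967), who show that tests whose acceptance regions have convex sections, given the nuisance statistic, form a complete class. For a scalar parameter there is a converse, and this is what Ketz (2018) uses. For a vector the complete class gives only a necessary condition, which the CLR test always meets. I derive a new necessary condition that compares neighboring sections. It detects inadmissibility of tests that waste no size, unlike the examples in Fry (2026) and the dominated likelihood ratio tests reviewed by Perlman and Wu (1999). Marden (1983) proves inadmissibility of likelihood ratio tests in a different problem, by characterizing the admissible invariant tests. When only the parameter of interest is constrained, Andrews (1996) proves that the likelihood ratio test is admissible, and the positive half of Proposition~\ref{P:vector} is of that classical kind (Birnbaum, 1955; Stein, 1956; Eaton, 1970).

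The statistic that I recommend is the directed Wald statistic of Andrews (1998), who introduced it for restrictions on the parameter of interest. Conditional tests based on likelihoods averaged with a probability measure are studied by Montiel Olea (2020) and Tuvaandorj (2026), among others. Here the weight is Lebesgue measure on the whole local parameter space, so the researcher does not have to say which boundary point is relevant. That weight has infinite mass, and admissibility does not follow from the usual Bayes argument. Elliott, M\"uller and Watson (2015) and Cox (2024) exploit nuisance constraints with non-similar procedures, and Ketz, McCloskey and Scherer (2025) assess optimality numerically.

Section~\ref{s:model} sets up the limit experiment. Section~\ref{s:clr} classifies the CLR test and applies the classification to three models. Section~\ref{s:cdw} treats the directed Wald test, and Section~\ref{s:disc} discusses limitations. All proofs are in Appendix A.

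\section{Model and Limit Experiment}\label{s:model}

The distribution of the data is indexed by $\gamma=(\theta,\omega)$ in a compact metric space $\Gamma$, where $\theta=(\beta,\delta)\in\Theta\subset\R^K\times\R^L$ and $J=K+L$. The null hypothesis is $\beta=\beta_0$, and the level $\alpha\in(0,1/2)$ is fixed throughout.

\begin{assumption}\label{A1}
\leavevmode
\begin{enumerate}
\item $\Theta$ is compact and convex with nonempty interior.
\item Along every sequence $\gamma_n\to\gamma^*$ in $\Gamma$, the estimators $\tilde\theta$ and $\hat\Sigma$ satisfy $\sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,\Sigma)$ and $\hat\Sigma\to_p\Sigma$, where $\Sigma=\Sigma(\gamma^*)$ is positive definite.
\end{enumerate}
\end{assumption}

Ketz (2018) and Fry (2026) give conditions under which the quasi-unconstrained estimator and its orthogonalized version satisfy the second part. Let $C_\Sigma=\Sigma_{\delta\beta}\Sigma_{\beta\beta}^{-1}$ and define the standardizing map
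\[
T_\Sigma(\beta,\delta)=\Bigl(\Sigma_{\beta\beta}^{-1/2}\beta,\;(\Sigma_{\delta\delta}-C_\Sigma\Sigma_{\beta\delta})^{-1/2}(\delta-C_\Sigma\beta)\Bigr).
\]
Center at null points $\bar\theta_n=(\beta_0,\bar\delta_n)\in\Theta$, and let $S$ be a Painlev\'e--Kuratowski limit of the sets $T_\Sigma\sqrt n(\Theta-\bar\theta_n)$. Reusing the letter $\theta$ for the local parameter, the limit experiment for $T_{\hat\Sigma}\sqrt n(\tilde\theta-\bar\theta_n)$ is
\begin{equation}\label{eq:limit}
Y=(Z,X)\sim N(\theta,I_J),\quad\theta=(\beta,\delta)\in S,\qquad H_0:\beta=0\ \text{ vs. }\ H_1:\beta\ne0 .
\end{equation}
Write $D=\{\delta:(0,\delta)\in S\}$. If the centering point is fixed, $S$ is the standardized tangent cone of $\Theta$ at that point. As in Ketz (2018) and Fry (2026), power is compared in this experiment.

A test is a measurable function $\psi:\R^J\to[0,1]$. It is \emph{similar} if $\E_\theta\psi=\alpha$ throughout the null. It has \emph{conditional size} $\alpha$ if $\int\psi(z,x)\varphi_K(z)\,dz=\alpha$ for every $x$, where $\varphi_d$ is the standard normal density on $\R^d$. Conditional size $\alpha$ implies similarity whatever the null set is. A level $\alpha$ test is \emph{admissible} if no level $\alpha$ test has at least its power at every alternative and higher power at some alternative.

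\section{The Conditional Likelihood Ratio Test}\label{s:clr}

In this section $S$ is any closed convex cone with nonempty interior and $L\ge1$. Let $\Pi_S$ denote Euclidean projection, and put
\[
R(y)=\norm{\Pi_Sy}=\max\{\theta'y:\theta\in S,\ \norm\theta\le1\}.
\]
The CLR statistic at $y=(z,x)$ is
\[
CLR(z,x)=d(y,\{0\}\times D)^2-d(y,S)^2=R(z,x)^2-\norm{\Pi_Dx}^2 .
\]
Let $r(x)$ be the lower $1-\alpha$ quantile of $R(Z,x)$ for $Z\sim N(0,I_K)$. The CLR test is $\psi_{CLR}=1_{A^c}$, where
\begin{equation}\label{eq:A}
A=\{(z,x):R(z,x)\le r(x)\}.
\end{equation}
Its sections $A_x=\{z:(z,x)\in A\}$ are convex. Fry (2026) adds a small constant to the critical value. This lowers power, so every inadmissibility statement below also covers that version.

Similarity depends on whether the constraints bound $\beta$ by a linear function of the standardized nuisance parameter.

\begin{condition}\label{C:bound}
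There is a $g\in\R^L$ such that $\norm\beta\le g'\delta$ for all $(\beta,\delta)\in S$.
\end{condition}

\begin{proposition}[Similarity]\label{P:sim}
If Condition~\ref{C:bound} fails, the CLR test has conditional size $\alpha$. If it holds, the CLR test rejects with probability less than $\alpha$ at every null point, and some test with conditional size $\alpha$ rejects with strictly higher probability at every $\theta\in\R^J$.
\end{proposition}

\begin{proposition}[Scalar Parameter of Interest]\label{P:scalar}
Let $K=1$, and let $\bar S$ be the closure of $S+(\{0\}\times\operatorname{span}D)$. The CLR test is admissible if and only if Condition~\ref{C:bound} fails and $\bar S$ contains $(1,0)$ or $(-1,0)$.
\end{proposition}

The requirement on $\bar S$ holds automatically when $D$ has nonempty interior. The cones $\{|\beta|\le\delta\}$ and $\{0\le\beta\le\delta\}$ of Fry (2026) satisfy Condition~\ref{C:bound}. If the tangent cone is $\R_+\times\R_+^L$ before standardization, Condition~\ref{C:bound} holds exactly when some entry of $\Sigma_{\delta\beta}$ is negative. This explains the covariance restriction in Ketz (2018).

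I now state the main result. Call $S$ a \emph{product} if $S=B\times D$ for some cone $B\subseteq\R^K$. Since $S$ is standardized, this is a joint restriction on $\Theta$ and $\Sigma$.

\begin{proposition}[Vector Parameter of Interest]\label{P:vector}
Let $K\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ is a product, the CLR test is admissible.
\item If $S$ is not a product, there is a test $\psi$ with conditional size $\alpha$ such that
\[
\E_\theta\psi>\E_\theta\psi_{CLR}\qquad\text{for every }\theta=(\beta,\delta)\in\R^J\text{ with }\beta\ne0 .
\]
\end{enumerate}
\end{proposition}

When Condition~\ref{C:bound} fails, the two tests in (b) have the same rejection probability at every null point, and they differ only on a bounded set. The improvement does not take power from alternatives outside $S$, so it remains an improvement if the constraints are misspecified.

\subsection{A Local Criterion for Inadmissibility}

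Part (b) follows from a criterion that applies to any Borel acceptance region $A\subset\R^K\times\R^L$.

\begin{condition}\label{C:local}
There are a point $x_0\in\R^L$, a continuous map $x\mapsto p_x\in\R^K$ defined near $x_0$, and constants $c_0,C_0>0$ with the following properties. Write $y_x=(p_x,x)$.
\begin{enumerate}[label=(\roman*)]
\item There are disjoint open sets $E_+,E_-\subset\R^K$ such that no nonzero polynomial of degree at most two is nonpositive on $E_+$ and nonnegative on $E_-$. There are also $K\times K$ matrices $M_{x,\ell}$, continuous in $x$ and in small $\ell>0$, with $\norm{M_{x,\ell}}\le C_0\ell$ and $\norm{M_{x,\ell}^{-1}}\le C_0\ell^{-2}$. For any compact sets $F_\pm\subset E_\pm$,
\[
p_x+M_{x,\ell}F_+\subset A_x\quad\text{and}\quad p_x+M_{x,\ell}F_-\subset A_x^c
\]
whenever $(x,\ell)$ is close enough to $(x_0,0)$.
\item Whenever $\tau>0$ and $(x,\tau)$ is close enough to $(x_0,0)$, the point $y_x$ lies on a segment whose endpoints are within distance $\tau$ of $y_x$ and are the centers of balls of radius $c_0\tau^2$ contained in $A$.
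\end{enumerate}
\end{condition}

\begin{proposition}[Local Criterion]\label{P:local}
Under Condition~\ref{C:local} there is a function $h$ with bounded support such that $1_{A^c}+h$ is a test, $\int h(z,x)\varphi_K(z)\,dz=0$ for every $x$, and $\E_\theta h>0$ for every $\theta\in\R^J$ with $\beta\neq0$.
\end{proposition}

Part (i) says that the boundary of a section, magnified at $p_x$, is not a quadric. A jump in curvature is enough. Rejection probability can then be rearranged at scale $\ell$ so that conditional power rises for all $\norm\beta$ up to order $1/\ell$. Conditional power may fall for larger $\beta$. Part (ii) says that $y_x$ is interior to the convex hull of $A$, which allows gains in neighboring sections to outweigh this loss exponentially. The construction lets $\ell$ tend to zero toward the edge of the set of modified sections, so that every loss is covered.

For the CLR test the curvature jumps where the boundary of $A$ leaves $S$. The nonconvexity comes from conditioning, since $R$ is convex and a constant critical value would give a convex acceptance region. When $K=1$ the boundary of a section has at most two points, and there is no curvature to jump.

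\subsection{Applications}

\emph{Sign-constrained nuisance parameters.} Suppose that before standardization the tangent cone is $B_0\times D_0$ with $D_0=\R_+^{L_1}\times\R^{L-L_1}$, as in Ketz (2018). The standardized cone is a product exactly when $B_0\times D_0$ is mapped into itself by both $(\beta,\delta)\mapsto(\beta,C_\Sigma\beta)$ and $(\beta,\delta)\mapsto(0,\delta-C_\Sigma\beta)$. This means that $\pm C_\Sigma\beta\in D_0$ for all $\beta\in B_0$. So for $K\ge2$ the CLR test is admissible if and only if the first $L_1$ rows of $\Sigma_{\delta\beta}$ are zero. If $B_0=\R^K$, then $S$ contains a line along which $\beta$ varies, so Condition~\ref{C:bound} fails. A joint test of two regression coefficients, with one correlated control coefficient near a known lower bound, is thus exactly similar and inadmissible.

\emph{Monotone treatment effects.} At the origin, the treatment model of Fry (2026) has tangent cone $\{0\le\theta_{10}\le\theta_{11},\ 0\le\theta_{01}\le\theta_{11}\}$. This cone has four extreme rays, and a product cone in $\R^2\times\R$ has at most three. The CLR test of any two independent homogeneous linear restrictions, such as $\theta_{10}=\theta_{01}=0$, is therefore inadmissible for every $\Sigma$.

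\emph{Correlated random coefficients.} Let two random coefficients have variances $u,v$ and covariance $w$, and test the hypothesis $v=w=0$ that the second coefficient is not random. At $u=v=w=0$, with the other parameters interior, the tangent cone is not polyhedral. But $D$ is polyhedral, and so is every closed convex cone $B\subseteq\R^2$. The CLR test is again inadmissible for every $\Sigma$.

\section{The Conditional Directed Wald Test}\label{s:cdw}

Let $\mathcal N(\Theta;m,V)$ be the probability of $\Theta$ under $N(m,V)$, and define
\[
DW_n=n(\tilde\beta-\beta_0)'\hat\Sigma_{\beta\beta}^{-1}(\tilde\beta-\beta_0)+2\log\mathcal N(\Theta;\tilde\theta,\hat\Sigma/n).
\]
The Conditional Directed Wald (CDW) test rejects when $DW_n$ exceeds its conditional $1-\alpha$ quantile. As for the CLR test, this quantile is computed by holding $\hat\Sigma$ and $\tilde\delta-C_{\hat\Sigma}\tilde\beta$ fixed and drawing $\tilde\beta$ from $N(\beta_0,\hat\Sigma_{\beta\beta}/n)$.

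In the limit experiment the statistic is
\[
DW(y)=\norm z^2+2\log\mu(y),\qquad\mu(y)=\int_S\varphi_J(y-\theta)\,d\theta,
\]
and $\psi_{CDW}=1\{DW(z,x)>q(x)\}$, where $q(x)$ is the $1-\alpha$ quantile of $DW(Z,x)$. Up to a function of $x$, the CLR statistic is obtained by replacing $2\log\mu(y)$ with $-d(y,S)^2$. The CDW test equals the Wald test when $S=\R^K\times D$, and it equals the one-sided test when $\beta$ is a scalar of known sign.

The next result does not require $S$ to be a cone. Recall that the recession cone of $S$ is $\{v:S+v\subseteq S\}$.

\begin{proposition}[Admissibility]\label{P:cdw}
Let $S$ be a closed convex set whose recession cone has nonempty interior. For any $K$ and $L$, the test $\psi_{CDW}$ has conditional size $\alpha$. Suppose a test $\psi$ has at least its power at every $\theta\in S$ with $\beta\ne0$, and either
\begin{enumerate}[label=(\roman*)]
\item $\int\psi(z,x)\varphi_K(z)\,dz\le\alpha$ for almost every $x$, or
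\item $\E_{(0,\delta)}\psi\le\alpha$ for all $\delta$ in a subset of $D$ with nonempty interior in $\R^L$.
\end{enumerate}
Then $\psi=\psi_{CDW}$ almost everywhere. In particular, the CDW test is admissible whenever the null set has nonempty interior in $\R^L$.
\end{proposition}

\begin{proposition}[Uniform Similarity]\label{P:unif}
Under Assumption~\ref{A1},
\[
\sup_{\gamma\in\Gamma}\bigl|P_\gamma(\text{the CDW test rejects the true value of }\beta)-\alpha\bigr|\to0 .
\]
Suppose further that $\gamma_n\to\gamma^*$, $T_\Sigma\sqrt n(\Theta-\bar\theta_n)\to S$ and $T_\Sigma\sqrt n(\theta_n-\bar\theta_n)\to\theta$, where the $\bar\theta_n\in\Theta$ are null points. Then $S$ is closed and convex, its recession cone has nonempty interior, and the rejection probability converges to $\E_\theta\psi_{CDW}$.
\end{proposition}

For a fixed $\beta_0$, the condition on the null set is a normalization. If the set $D_{\beta_0}=\{\delta:(\beta_0,\delta)\in\Theta\}$ has nonempty interior, so does every limit of $\sqrt n(D_{\beta_0}-\bar\delta_n)$, because these sets contain $D_{\beta_0}-\bar\delta_n$. Otherwise the null fixes some linear combinations of $\delta$, and these can be moved into $\beta$ without changing either hypothesis. After this step, one feasible test is admissible in the limit experiment at every null point and along every drifting sequence of null points.

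\section{Discussion}\label{s:disc}

For joint hypotheses, the CLR test is admissible only when it ignores the constraints on the nuisance parameter. The fault lies with the maximized likelihood, since the integrated likelihood is admissible with the same conditioning and the same constraints.

Three limitations should be noted. First, the dominating test in Proposition~\ref{P:vector} is a device for the proof, and I have no useful lower bound on the size of its gain. The CLR test may be close to admissible in a given model, which the method of Ketz, McCloskey and Scherer (2025) could assess. Second, I do not claim that the CDW test dominates the CLR test. Third, the classification of the CLR test is for cones. Proposition~\ref{P:local} can be applied to other local parameter spaces, but Condition~\ref{C:local} must then be checked anew.

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
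\item Andrews, D. W. K. (1996). Admissibility of the likelihood ratio test when the parameter space is restricted under the alternative. \emph{Econometrica} 64, 705--718.
\item Andrews, D. W. K. (1998). Hypothesis testing with a restricted parameter space. \emph{Journal of Econometrics} 84, 155--199.
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Andrews, D. W. K., X. Cheng and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Annals of Mathematical Statistics} 26, 21--36.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics} 22, 22--42.
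\item Cox, G. F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.
\item Eaton, M. L. (1970). A complete class theorem for multidimensional one-sided alternatives. \emph{Annals of Mathematical Statistics} 41, 1884--1888.
\item Elliott, G., U. K. M\"uller and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\item Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.
\item Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207, 285--306.
\item Ketz, P., A. McCloskey and J. Scherer (2025). Numerical analysis of test optimality. arXiv:2512.19843.
\item Marden, J. I. (1983). Admissibility of invariant tests in the general multivariate analysis of variance problem. \emph{Annals of Statistics} 11, 1086--1099.
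\item Matthes, T. K. and D. R. Truax (1967). Tests of composite hypotheses for the multivariate exponential family. \emph{Annals of Mathematical Statistics} 38, 681--697.
\item Montiel Olea, J. L. (2020). Admissible, similar tests: A characterization. \emph{Econometric Theory} 36, 347--366.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.
\item Perlman, M. D. and L. Wu (1999). The emperor's new tests. \emph{Statistical Science} 14, 355--381.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.
\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. \emph{Annals of Mathematical Statistics} 27, 616--623.
\item Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.
\end{list}}

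\section*{Appendix A. Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\textbf{Notational Notes}: The letters $c$ and $C$ denote positive constants that may change from line to line. In a probability without a subscript, $Z\sim N(0,I_K)$. The polar of a closed convex cone $S$ is $S^\circ$. By Moreau's decomposition, $y=\Pi_Sy+\Pi_{S^\circ}y$ is the only way to write $y$ as a sum of orthogonal elements of $S$ and $S^\circ$. The function $R$ is convex and $1$-Lipschitz with $R(y)\le\norm y$, so $r$ is also $1$-Lipschitz. For bounded $h$, the function $\Delta(\theta)=\E_\theta h$ is real analytic and each of its derivatives is bounded. Completeness refers to the fact that a bounded function whose Gaussian mean vanishes on an open set of locations is zero almost everywhere. Lemmas A1 and A2 are at the end.

\bigskip\noindent\textbf{Proof of Proposition~\ref{P:sim}}
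\begin{proof}
For fixed $x$, the function $z\mapsto R(z,x)^2$ is convex and differentiable, and its gradient is twice the $\beta$-component of $\Pi_S(z,x)$. Its level sets are Lebesgue null, except possibly the set of minimizers. At a minimizer $\Pi_S(z,x)\in\{0\}\times D$, so $CLR(z,x)=0$. Thus zero is the only possible atom of $CLR(Z,x)$. The conditional rejection probability $\alpha(x)$ therefore equals $\alpha$ unless
\begin{equation}\label{eq:atom}
P(CLR(Z,x)=0)>1-\alpha,
\end{equation}
in which case $\alpha(x)<\alpha$.

Suppose \eqref{eq:atom} holds for some $x$. The convex set $\{z:CLR(z,x)=0\}$ has probability greater than $1/2$, so it contains a ball $\{\norm z\le\epsilon\}$. For $z$ in this ball, $\Pi_S(z,x)=(0,\Pi_Dx)$ and hence $(z,x-\Pi_Dx)\in S^\circ$. This gives $\epsilon\norm\beta\le(\Pi_Dx-x)'\delta$ on $S$, which is Condition~\ref{C:bound}.

Conversely, Condition~\ref{C:bound} gives $(z,-tg)\in S^\circ$ whenever $\norm z\le t$. Let $Q_m$ be the closed set of $v$ such that $(z_0,v)\in S^\circ$ for some $\norm{z_0}\le m$. The union $Q=\bigcup_mQ_m$ is a convex cone with polar $D$. Let $V=(\operatorname{span}Q)^\perp$, so that $\{0\}\times V\subset S\cap(-S)$. Since $Q+V$ has nonempty interior, some $Q_m+V$ has positive measure. Take $x=v+v_1-tg$ with $v\in Q_m$ and $v_1\in V$, and take $\norm z\le t-m$. Then
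\[
(z,v-tg)=(z_0,v)+(z-z_0,-tg)\in S^\circ,
\]
and $(0,v_1)$ is orthogonal to $S^\circ$. Hence $\Pi_S(z,x)=(0,v_1)$ and $CLR(z,x)=0$. For large $t$, \eqref{eq:atom} therefore holds on a set of $x$ of positive measure. The test
\[
\psi_{CLR}+(1-\psi_{CLR})\frac{\alpha-\alpha(x)}{1-\alpha(x)}
\]
has conditional size $\alpha$, is at least $\psi_{CLR}$, and exceeds it on a set of positive measure.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:scalar}}
\begin{proof}
By Proposition~\ref{P:sim} we may assume that Condition~\ref{C:bound} fails, so the CLR test has conditional size $\alpha$. Let $\psi$ be a level $\alpha$ test with at least its power, and put $h=\psi-\psi_{CLR}$. Alternatives are dense in $S$, so $\Delta\ge0$ on $S$ and $\Delta=0$ on $\{0\}\times D$. By analyticity, $\Delta=0$ on $\{0\}\times\operatorname{span}D$. Since $S$ is a convex cone, it follows that
\begin{equation}\label{eq:foc}
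\nabla\Delta(0,\delta)'v\ge0\qquad\text{for all }\delta\in D\text{ and }v\in\bar S .
\end{equation}

Suppose first that $\beta$ takes both signs on $S$. Then $\intr S$ meets $\{\beta=0\}$, so $D$ has nonempty interior and $\bar S=\R^J$. I follow the scalar argument of Matthes and Truax (1967). By \eqref{eq:foc} and completeness, $\int h\varphi_1\,dz=\int zh\varphi_1\,dz=0$ for almost every $x$. The section $A_x$ is a compact interval. Let $l_x$ be the affine function that agrees with $e^{\beta z}$ at its endpoints. Since $h\ge0$ on $A$ and $h\le0$ off $A$, convexity gives $h(z,x)(e^{\beta z}-l_x(z))\le0$. Thus $\int he^{\beta z}\varphi_1\,dz\le0$ and $\Delta\le0$ everywhere, so the CLR test is admissible.

Otherwise we may assume that $\beta\ge0$ on $S$, so $(-1,0)\notin\bar S$. Then $R$ is nondecreasing in $z$, and $\psi_{CLR}=1\{z>z_{1-\alpha}\}$, where $z_{1-\alpha}$ is the normal quantile. If $(1,0)\in\bar S$, then \eqref{eq:foc} at $\delta=0$ gives $\E_0[(Z-z_{1-\alpha})h]\ge0$. The integrand is nonpositive, so $h=0$ almost everywhere.

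If $(1,0)\notin\bar S$, separation gives a vector $g$ with $g'\delta\ge\beta$ on $\bar S$. In particular $g\perp D$. The statistic $(Z+\epsilon g'X)/(1+\epsilon^2\norm g^2)^{1/2}$ is standard normal under the null. Under an alternative its mean is at least $\beta(1+\epsilon)/(1+\epsilon^2\norm g^2)^{1/2}$, which exceeds $\beta$ for small $\epsilon>0$. The one-sided test based on it dominates the CLR test.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:vector}}
\begin{proof}
(a) This is the argument of Birnbaum (1955) and Stein (1956). Condition~\ref{C:bound} fails because $B\times\{0\}\subset S$, so $\E_0\psi_{CLR}=\alpha$. Since $R^2=\norm{\Pi_Bz}^2+\norm{\Pi_Dx}^2$, the set $A$ is the intersection of the half-spaces $\{u'z\le r(0)\}$ over unit vectors $u\in B$. Let $\psi$ have level $\alpha$ and at least the power of the CLR test. If $\psi<1$ on a subset of $A^c$ of positive measure, the same is true within $\{u'z>r(0)+\epsilon\}$ for some such $u$ and some $\epsilon>0$. Then
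\[
\E_{(tu,0)}[1-\psi]\big/\E_{(tu,0)}[1-\psi_{CLR}]\ge ce^{\epsilon t}\to\infty\qquad(t\to\infty),
\]
a contradiction. So $\psi\ge\psi_{CLR}$ almost everywhere, and $\E_0\psi\le\alpha$ forces equality.

(b) If Condition~\ref{C:bound} holds, apply Proposition~\ref{P:sim}. Suppose it fails. Then the CLR test has conditional size $\alpha$, and by Proposition~\ref{P:local} it is enough to verify Condition~\ref{C:local} for the set \eqref{eq:A}.

\emph{Step 1: the points $p_x$.} By Lemma A1 there is a point $y_0=(z_0,x_0)\in\partial S$ with a unique outward unit normal $\mathbf n_0=(a,g)$, where $g\ne0$ and $a,z_0$ are linearly independent. Every positive multiple of $y_0$ has the same properties. Since $S$ contains a point with $\beta\ne0$, we have $P(R(Z,0)=0)\le1/2$, and so $r(0)>0$. The continuous function $t\norm{y_0}-r(tx_0)$ is negative at $t=0$. It is at least $t(\norm{y_0}-\norm{x_0})-r(0)$, so it is positive for large $t$. After rescaling $y_0$ we may therefore assume that $\norm{y_0}=r(x_0)$.

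Let $s(y)=\max\{\mathbf n'y:\mathbf n\in S^\circ,\ \norm{\mathbf n}=1\}$. This convex function is negative on $\intr S$ and equals $d(y,S)$ elsewhere. Its only subgradient at $y_0$ is $\mathbf n_0$, so its subgradients at $y$ converge to $\mathbf n_0$ as $y\to y_0$. Hence
\begin{equation}\label{eq:strict}
s(y)-s(\tilde y)=\mathbf n_0'(y-\tilde y)+o(\norm{y-\tilde y})\qquad\text{as }y,\tilde y\to y_0 .
\end{equation}
For $x$ near $x_0$ put $\sigma(x)=(r(x)^2-\norm x^2)^{1/2}$, so that $\sigma(x_0)=\norm{z_0}>0$. With $s_+=\max(s,0)$,
\begin{equation}\label{eq:section}
A_x=\{z:\norm z^2-s_+(z,x)^2-\sigma(x)^2\le0\}.
\end{equation}
Choose orthonormal coordinates on $\R^K$ in which $z_0=\norm{z_0}e_1$ and $a=a_1e_1+ke_2$ with $k>0$. Let $O_\vartheta$ be the rotation through the angle $\vartheta$ from $e_1$ toward $e_2$. By \eqref{eq:strict}, the map $\vartheta\mapsto s(\sigma(x)O_\vartheta e_1,x)$ is strictly increasing on a fixed interval around zero for all $x$ near $x_0$. It vanishes at $\vartheta=0$ when $x=x_0$. It therefore has a unique zero $\vartheta(x)$ in that interval, and this zero is continuous in $x$. Put $p_x=\sigma(x)O_{\vartheta(x)}e_1$. Then $y_x\in\partial S$ and $\norm{y_x}=r(x)$.

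\emph{Step 2: Condition~\ref{C:local}(i).} Let
\[
M_{x,\ell}=O_{\vartheta(x)}\operatorname{diag}\bigl(\ell^2/(2\sigma(x)),\,\ell,\dots,\ell\bigr),
\]
which satisfies the two norm bounds. Write $\zeta=(\zeta_1,\zeta_{-1})$ and $z=p_x+M_{x,\ell}\zeta$. As $(x,\ell)\to(x_0,0)$, uniformly for bounded $\zeta$,
\[
\norm z^2-\sigma(x)^2=\ell^2(\zeta_1+\norm{\zeta_{-1}}^2)+O(\ell^4),\qquad s(z,x)=\ell(k\zeta_2+o(1)),
\]
where the second expansion uses \eqref{eq:strict}. The expression in \eqref{eq:section}, divided by $\ell^2$, thus converges locally uniformly to
\[
Q(\zeta)=\zeta_1+\norm{\zeta_{-1}}^2-k^2\max(\zeta_2,0)^2 .
\]
The required inclusions follow with $E_+=\{Q<0\}$ and $E_-=\{Q>0\}$.

Suppose a polynomial $P$ of degree at most two is nonpositive on $E_+$ and nonnegative on $E_-$. Then $P=0$ on $\{Q=0\}$. So the polynomial $P(-\norm{\zeta_{-1}}^2,\zeta_{-1})$ vanishes for $\zeta_2<0$, and hence identically. This makes $P$ divisible by $\zeta_1+\norm{\zeta_{-1}}^2$, and the quotient is a constant $\lambda$ by the degree bound. On $\{Q=0,\ \zeta_2>0\}$ we then have $0=P=\lambda k^2\zeta_2^2$. Hence $P=0$.

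\emph{Step 3: Condition~\ref{C:local}(ii).} For small $\vartheta<0$ the point $(\sigma(x_0)O_\vartheta e_1,x_0)$ lies in $\intr S$, so Lemma A2 applies. At each $x$ near $x_0$ there is therefore a vector $\xi$ such that
\begin{equation}\label{eq:strong}
r(x+v)\ge r(x)+\xi'v+\kappa\norm v^2
\end{equation}
for all $v$ in a fixed ball around zero. Also $\norm\xi\le1$, because $r$ is $1$-Lipschitz.

Fix such an $x$ and abbreviate $r=r(x)$. Let $\mathbf n=(a_x,g_x)$ be an outward unit normal of $S$ at $y_x$. It is a subgradient of $s$, so it is close to $\mathbf n_0$. Define
\[
m=r-\xi'x,\qquad\lambda=\xi'g_x/m,\qquad w=\lambda x+g_x .
\]
Since $m\ge r-\norm x$, we have $c\le m\le C$ and $|\lambda|\le C$ uniformly for $x$ near $x_0$. By construction $\xi'w=\lambda r$. This gives $|\lambda|\norm x\le|\lambda|r\le\norm w$, and therefore $\norm w\ge\norm{g_x}/2\ge c$.

For small $t,\epsilon>0$, put $d=(\lambda+\epsilon t)y_x+\mathbf n$. Its $x$-component is $w+\epsilon tx$. The point $y_x$ lies between
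\[
y^+=y_x+td\qquad\text{and}\qquad y^-=y_x-\epsilon^2td .
\]
Let $\Psi(z,x)=R(z,x)-r(x)$, which is $2$-Lipschitz. Since $y_x\in S$ and $\mathbf n\in S^\circ$ are orthogonal, Moreau's decomposition gives $R(y^+)=(1+t\lambda+\epsilon t^2)r$. With \eqref{eq:strong},
\[
\Psi(y^+)\le t^2\bigl(\epsilon m-\kappa\norm{w+\epsilon tx}^2\bigr).
\]
At the other endpoint, $R(y^-)\le\norm{y^-}\le r-\epsilon^2t(\lambda+\epsilon t)r+C\epsilon^4t^2$. With \eqref{eq:strong},
\[
\Psi(y^-)\le t^2\epsilon^3(C\epsilon-m).
\]
Fix $\epsilon$ small enough that both bounds are at most $-ct^2$, uniformly in $x$ and small $t$. The balls of radius $ct^2/2$ around $y^\pm$ then lie in $A=\{\Psi\le0\}$. Since $\norm{y^\pm-y_x}\le Ct$, taking $t=\tau/C$ completes the verification.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:local}}
\begin{proof}
\emph{Step 1: prescribing moments.} Consider the functions $\nu=\nu_+-\nu_-$, where $\nu_\pm\ge0$ is continuous with compact support in $E_\pm$. Their vectors of moments of order at most two form a convex cone in a finite-dimensional space. If this cone were not the whole space, it would lie in a half-space. There would then be a nonzero polynomial $P$ of degree at most two with $\int P\nu\le0$ for all such $\nu$. This means $P\le0$ on $E_+$ and $P\ge0$ on $E_-$, which Condition~\ref{C:local}(i) excludes.

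Choose one such function for each signed coordinate vector of the moment space, and take nonnegative combinations. This assigns to every moment vector $\mathbf m$ a function $\nu[\mathbf m]$ with those moments. It is continuous in $\mathbf m$ and bounded by $C\norm{\mathbf m}$. For fixed compact sets $F_\pm\subset E_\pm$ of positive volume, it is nonnegative on $F_+$, nonpositive on $F_-$, and zero elsewhere.

\emph{Step 2: one section.} Let $U$ be the open ball of radius $\rho$ around $x_0$. The radius will be taken small, and no constant below depends on it. For $x\in U$ put
\[
\tau(x)=d(x,\partial U),\quad\ell=\ell(x)=\tau(x)^3,\quad M=M_{x,\ell},\quad G_x=\{z\in A_x:\norm{z-p_x}\le1\}.
\]
Let $\nu_x$ be the function from Step 1 with
\[
\int\nu_x=-\ell^2\operatorname{vol}(G_x),\qquad\int\zeta\nu_x=-\ell^2M^{-1}\int_{G_x}(z-p_x)\,dz,\qquad\int\zeta\zeta'\nu_x=I_K .
\]
These moments are bounded, so $|\nu_x|\le C$. Define
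\[
f_x(z)=\ell^2\,1_{G_x}(z)+|\det M|^{-1}\nu_x\bigl(M^{-1}(z-p_x)\bigr).
\]
For small $\rho$, Condition~\ref{C:local}(i) gives $f_x\ge0$ on $A_x$ and $f_x\le0$ off $A_x$. Moreover $\int f_x=0$, $\int(z-p_x)f_x=0$, and $|f_x|\le C\ell^{-2K}$.

Let $\chi(t)=e^t-1-t$, which is positive for $t\ne0$. The two moment identities give
\[
\int e^{\beta'(z-p_x)}f_x(z)\,dz=\ell^2\int_{G_x}\chi\bigl(\beta'(z-p_x)\bigr)\,dz+\int\chi(b'\zeta)\nu_x(\zeta)\,d\zeta,\qquad b=M'\beta .
\]
The last integral is $\norm b^2/2+O(\norm b^3)$ as $b\to0$, uniformly in $x$. Since $\norm b\le C_0\ell\norm\beta$, there is a $c_1>0$ such that it is nonnegative whenever $\ell\norm\beta\le c_1$. For every $\beta$ it is at least $-Ce^{C\ell\norm\beta}$.

\emph{Step 3: combining the sections.} Define
\[
h(z,x)=\eta\,1_U(x)\,\ell(x)^{2K}f_x(z)/\varphi_J(z,x).
\]
This function is measurable and bounded, and it has bounded support. Choose $\eta>0$ so that $|h|\le1$. Then $1_{A^c}+h$ is a test and $\int h\varphi_K\,dz=0$ for every $x$. Fix $\theta$ with $\beta\ne0$. By Step 2,
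\[
\eta^{-1}e^{\norm\theta^2/2}\,\E_\theta h\ge\mathcal G-\mathcal L,
\]
where, with $U_\beta=\{x\in U:\ell(x)\norm\beta>c_1\}$,
\begin{align*}
\mathcal G&=\int_U\int_{G_x}\ell(x)^{2K+2}e^{\theta'y_x}\chi\bigl(\beta'(z-p_x)\bigr)\,dz\,dx,\\
\mathcal L&=C\int_{U_\beta}\exp\bigl(\theta'y_x+C\ell(x)\norm\beta\bigr)\,dx .
\end{align*}
We have $\mathcal G>0$ because $G_x$ contains $p_x+MF_+$. It remains to show that $\mathcal L\le\mathcal G/2$ for all such $\theta$ once $\rho$ is small.

Fix $\bar x\in U_\beta$ and write $\tau=\tau(\bar x)$, so that $\tau^3\norm\beta>c_1$. Apply Condition~\ref{C:local}(ii) at $\bar x$ with $\tau/4$ in place of $\tau$. One of the two endpoints, say $y^*$, satisfies $\theta'y^*\ge\theta'y_{\bar x}$. Put $c_2=c_0/48$, and let $\mathcal B$ be the ball of radius $c_2\tau^2$ centered at $y^*+2c_2\tau^2\theta/\norm\theta$. Then $\mathcal B\subset A$, and
\[
\theta'y\ge\theta'y_{\bar x}+c_2\tau^2\norm\beta\qquad\text{for }y\in\mathcal B .
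\]
For small $\rho$, every $y=(z,x)\in\mathcal B$ is within $\tau/2$ of $y_{\bar x}$. Hence $x\in U$ and $\tau(x)\ge\tau/2$, and $z\in G_x$ by continuity of $p$.

Write $t=\beta'(z-p_x)$. If $|t|\ge1$, then $\chi(t)\ge e^t/4$, so $e^{\theta'y_x}\chi(t)\ge e^{\theta'y}/4$. For each $x$, the set $\{z:|t|<1\}$ is a slab of width $2/\norm\beta<2\tau^3/c_1$. These slabs occupy a volume of at most $C\tau^{2J+1}$ in $\mathcal B$, which is less than half of its volume when $\rho$ is small. Integrating over the rest of $\mathcal B$ gives
\[
\mathcal G\ge c\,\tau^{N}\exp\bigl(\theta'y_{\bar x}+c_2\tau^2\norm\beta\bigr),\qquad N=6K+6+2J .
\]
For small $\rho$, the integrand of $\mathcal L$ at $\bar x$ is therefore at most
\[
C\mathcal G\,\tau^{-N}\exp\bigl(-(c_2-C\tau)\tau^2\norm\beta\bigr)\le C\mathcal G\,\tau^{-N}\exp\bigl(-c_1c_2/(2\tau)\bigr).
\]
Since $\bar x\in U_\beta$ was arbitrary,
\[
\mathcal L\le C\mathcal G\operatorname{vol}(U)\sup_{0<\tau\le\rho}\tau^{-N}e^{-c_1c_2/(2\tau)}.
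\]
The factor multiplying $\mathcal G$ does not depend on $\theta$ and tends to zero with $\rho$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:cdw}}
\begin{proof}
The function
\[
e^{DW(z,x)/2}=(2\pi)^{-K/2}\int_Se^{\beta'z-\norm\beta^2/2}\varphi_L(x-\delta)\,d\theta
\]
is strictly convex in $z$. So $DW(Z,x)$ has no atoms, and the conditional size is $\alpha$. Put $h=\psi-\psi_{CDW}$. By continuity, $\Delta\ge0$ on $S$. Under (ii), $\Delta(0,\delta)=0$ on an open set, and completeness gives (i). We may therefore assume that $\int h\varphi_K\,dz\le0$ for almost every $x$.

The argument is in the spirit of Blyth (1951), but it tapers the observation instead of the prior. On each of $\R^K$ and $\R^L$, let $b\ge0$ be a smooth function that vanishes on the unit ball and equals the norm outside the ball of radius two. For $t\ge1$ put $w(y)=\exp(-b(z/t)-b(x/t))$. All derivatives of $b$ of positive order are bounded, so for each multi-index $j$,
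\begin{equation}\label{eq:taper}
\int w=Ct^J,\qquad|\partial^jw|\le C_jt^{-|j|}w,\qquad w(y+v)\le e^{C\norm v}w(y).
\end{equation}
I bound $\int h\mu w$ from both sides as $t\to\infty$.

\emph{Upper bound.} The CDW test rejects when $\mu(y)>k(x)\varphi_K(z)$, where $k(x)=(2\pi)^{K/2}e^{q(x)/2}$. The function $k$ is bounded because $DW\le\norm z^2$. Pointwise, $h\mu\le hk\varphi_K$. Since $b(z/t)=0$ for $\norm z\le t$,
\begin{equation}\label{eq:upper}
\int h\mu w\le\int k(x)e^{-b(x/t)}\Bigl(\int h\varphi_K\,dz+P(\norm Z>t)\Bigr)dx\le Ct^LP(\norm Z>t)\to0 .
\end{equation}

\emph{Lower bound.} By Fubini's theorem, $\int h\mu w=\int_S\E_\theta[h(Y)w(Y)]\,d\theta$. Expand $w(Y)$ around $\theta$ to order $J$. By \eqref{eq:taper}, the remainder is at most $Ct^{-J-1}w(\theta)\norm{Y-\theta}^{J+1}e^{C\norm{Y-\theta}}$ in absolute value. We have $\partial^i\Delta(\theta)=\E_\theta[h(Y)\mathrm{He}_i(Y-\theta)]$, where $\mathrm{He}_i$ is a Hermite polynomial. So $\E_\theta[h(Y)(Y-\theta)^j]$ is a fixed linear combination of the derivatives $\partial^i\Delta(\theta)$ with $|i|\le|j|$. Therefore
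\begin{equation}\label{eq:taylor}
\E_\theta[hw]\ge w(\theta)\Bigl(\Delta(\theta)-Ct^{-1}\max_{|i|\le J}|\partial^i\Delta(\theta)|-Ct^{-J-1}\Bigr).
\end{equation}

I control these derivatives by an interpolation inequality of Landau--Kolmogorov type that uses only points of $S$. Let $N=J+2J^2$. Because the recession cone has nonempty interior, it contains points $v_1,\dots,v_m$ such that no nonzero polynomial of degree less than $N$ vanishes at all of them. The coefficients of any polynomial $P$ of degree less than $N$ are then bounded by $C\sum_l|P(v_l)|$.

For $\theta\in S$ and $0<\eta\le1$, let $P$ be the Taylor polynomial of degree $N-1$ of $v\mapsto\Delta(\theta+\eta v)$. Since $\theta+\eta v_l\in S$ and $\Delta\ge0$ on $S$, we have $|P(v_l)|\le\Delta(\theta+\eta v_l)+C\eta^N$. Hence
\[
\max_{|i|\le J}|\partial^i\Delta(\theta)|\le C\eta^{-J}\sum_l\Delta(\theta+\eta v_l)+C\eta^{N-J}.
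\]
Take $\eta=t^{-1/(2J)}$, so that $\eta^{-J}=t^{1/2}$ and $\eta^{N-J}=t^{-J}$. By \eqref{eq:taper} and the inclusion $S+\eta v_l\subseteq S$,
\[
\int_Sw(\theta)\Delta(\theta+\eta v_l)\,d\theta\le C\int_Sw\Delta .
\]
Integrating \eqref{eq:taylor} over $S$ now gives
\[
\int h\mu w\ge(1-Ct^{-1/2})\int_Sw\Delta-Ct^{-1}.
\]
Together with \eqref{eq:upper}, this shows that $\int_Sw\Delta\to0$. Since $w\to1$ pointwise, Fatou's lemma gives $\Delta=0$ on $S$. By completeness, $h=0$ almost everywhere.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:unif}}
\begin{proof}
I prove the second statement first, allowing the tested value to depend on $n$. A limit of convex sets is closed and convex. Take $y\in S$ and points $y_n\in T_\Sigma\sqrt n(\Theta-\bar\theta_n)$ converging to $y$. For $\theta^\dagger\in\Theta$, $t>0$ and large $n$, convexity gives
\[
(1-t/\sqrt n)y_n+tT_\Sigma(\theta^\dagger-\bar\theta_n)\in T_\Sigma\sqrt n(\Theta-\bar\theta_n).
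\]
Since $\bar\theta_n\to\theta^*$, the recession cone of $S$ contains $T_\Sigma(\Theta-\theta^*)$, which has nonempty interior.

When $\hat\Sigma$ is positive definite, the feasible test is exactly the CDW test for the set $S_n=T_{\hat\Sigma}\sqrt n(\Theta-\bar\theta_n)$, evaluated at $Y_n=T_{\hat\Sigma}\sqrt n(\tilde\theta-\bar\theta_n)$. By the Skorokhod representation, we may assume that $(Y_n,\hat\Sigma)\to(Y,\Sigma)$ almost surely, with $Y\sim N(\theta,I_J)$. Then $S_n\to S$. As these sets are convex, $1_{S_n}\to1_S$ off the null set $\partial S$. By dominated convergence, the statistic for $S_n$ at $y_n$ converges to $DW(y)$ whenever $y_n\to y$.

The law of $DW(Z,x)$ has no atoms and its support is an interval, so its $1-\alpha$ quantile is unique. The critical value for $S_n$ at $x_n$ therefore converges to $q(x)$ whenever $x_n\to x$. Since $DW(Y)=q(X)$ has probability zero, the rejection probability converges to $\E_\theta\psi_{CDW}$.

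The first statement follows by the subsequence method of Andrews, Cheng and Guggenberger (2020), applied to local sets as in Fry (2026). Given any sequence $\gamma_n$, take $\bar\theta_n=\theta_n$. Every subsequence has a further subsequence along which both $\gamma_n$ and the closed sets $\sqrt n(\Theta-\theta_n)$, which contain zero, converge. Along it the rejection probability tends to $\E_0\psi_{CDW}=\alpha$.
\end{proof}

\noindent\textbf{Lemma A1} Let $K\ge2$, and let $S$ be a closed convex cone with nonempty interior that is not a product and does not satisfy Condition~\ref{C:bound}. Then some $(z,x)\in\partial S$ has a unique outward unit normal $(a,g)$ such that $g\ne0$ and $a,z$ are linearly independent.

\begin{proof}
Let $B^o$ be the projection of $\intr S$ on $\R^K$, which is an open convex cone, and let $B$ be its closure. The set $W$ of unit vectors in $B^o$ is connected because $K\ge2$. Put $\Omega=(B^o\setminus\{0\})\times\R^L$. An outward normal $(a,g)$ at a point $(z,x)\in\partial S\cap\Omega$ has $g\ne0$, since otherwise $a'\beta$ would attain its maximum over the open set $B^o$ at $z$.

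Suppose the conclusion fails. The boundary of $S$ is locally a Lipschitz graph, and the normal is unique almost everywhere on it. So $z_ia_j-z_ja_i=0$ almost everywhere on $\partial S\cap\Omega$, for all $i,j\le K$. For smooth $f$ with compact support in $\Omega$, the divergence theorem gives
\[
\int_S(z_i\partial_{z_j}-z_j\partial_{z_i})f=\int_{\partial S}(z_ia_j-z_ja_i)f=0 .
\]
These rotation fields span the tangent spaces of the spheres in $\R^K$. In polar coordinates $z=tu$, the distributional derivatives of $1_S$ in $u$ therefore vanish on $\Omega$. As $W$ is connected, $1_S(tu,x)$ agrees almost everywhere on $\Omega$ with a function of $(t,x)$ alone. Because $S$ is closed, it follows that $\{(t,x):t>0,\ (tu,x)\in\intr S\}$ is the same convex cone for every $u\in W$. Let $\mathcal C$ be its closure. Since $\Omega\cap\intr S$ is dense in $S$,
\[
S=\{(\beta,\delta):\beta\in B,\ (\norm\beta,\delta)\in\mathcal C\}.
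\]

If $(1,0)\notin\mathcal C$, separation gives a $g$ with $t\le g'\delta$ on $\mathcal C$, which is Condition~\ref{C:bound}. So $(1,0)\in\mathcal C$. Hence $B\times\{0\}\subseteq S$, and therefore $B\times D\subseteq S$.

For the reverse inclusion, fix distinct $u_1,u_2\in W$ and put $\lambda=\norm{u_1+u_2}/2<1$. If $(t,\delta)\in\mathcal C$, the midpoint of $(tu_1,\delta)$ and $(tu_2,\delta)$ lies in $S$, so $(\lambda t,\delta)\in\mathcal C$. Iterating gives $(0,\delta)\in\mathcal C$, that is, $\delta\in D$. Thus $S=B\times D$, a contradiction.
\end{proof}

\noindent\textbf{Lemma A2} Let $S$ be a closed convex cone. Suppose that $(z_1,x_0)\in\intr S$, $z_1\ne0$ and $\norm{(z_1,x_0)}=r(x_0)$. Then for some $\kappa>0$ the function $r(x)-\kappa\norm x^2$ is convex on a ball around $x_0$.

\begin{proof}
All points $x$ below lie in a small ball around $x_0$, on which $r(x)-\norm x\ge c$. Put $\sigma(x)=(r(x)^2-\norm x^2)^{1/2}$ and $F(x,t)=P(R(Z,x)\le t)$. I use the log-concavity of Gaussian measure (Pr\'ekopa, 1973): for convex sets $A_0,A_1$ and $0<\lambda<1$,
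\[
P\bigl(Z\in(1-\lambda)A_0+\lambda A_1\bigr)\ge P(Z\in A_0)^{1-\lambda}P(Z\in A_1)^\lambda .
\]
It implies that $\log F(x,\cdot)$ is concave. Fix $\norm{x_0}<t_1<t_2<r(x_0)$. Since $R(y)\le\norm y$, we have $c\le F(x,t_1)\le1$. By concavity, $F(x,\cdot)$ is Lipschitz on $[t_2,\infty)$, uniformly in $x$. In particular $F(x,r(x))=1-\alpha$.

There is an open spherical cap $W$ around $z_1/\norm{z_1}$ such that $(\sigma(x)u,x)\in S$ for all $u\in W$ and all $x$ under consideration. This vector has norm $r(x)$. For $z\in A_x$ it follows that $\sigma(x)u'z+\norm x^2\le r(x)R(z,x)\le r(x)^2$, so
\begin{equation}\label{eq:support}
u'z\le\sigma(x)\qquad\text{for }u\in W\text{ and }z\in A_x .
\end{equation}

Let $x_\pm=x\pm v$, $r_\pm=r(x_\pm)$ and $\sigma_\pm=\sigma(x_\pm)$. Write $\bar r$ and $\bar\sigma$ for the averages, and put $\hat\sigma=(\bar r^2-\norm x^2)^{1/2}$. The vectors $P_\pm=(\sigma_\pm,x_\pm)$ have norms $r_\pm$, so
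\[
\hat\sigma^2-\bar\sigma^2=\frac{r_+r_--P_+'P_-}{2}=\frac{r_+r_-}{4}\left\lVert\frac{P_+}{r_+}-\frac{P_-}{r_-}\right\rVert^2 .
\]
Since $|r_+-r_-|\le2\norm v$,
\[
\left\lVert\frac{x_+}{r_+}-\frac{x_-}{r_-}\right\rVert=\frac1{r_+}\left\lVert2v-(r_+-r_-)\frac{x_-}{r_-}\right\rVert\ge\frac{2\norm v}{r_+}\Bigl(1-\frac{\norm{x_-}}{r_-}\Bigr)\ge c\norm v .
\]
Hence $\hat\sigma-\bar\sigma\ge c\norm v^2$.

The set $\bar A=(A_{x_+}+A_{x_-})/2$ has probability at least $1-\alpha$ by log-concavity. By convexity of $R$, it is contained in $\{z:R(z,x)\le\bar r\}$. So is the shell $\{tu:u\in W,\ \bar\sigma<t\le\hat\sigma\}$, because $R(y)\le\norm y$. By \eqref{eq:support} the shell is disjoint from $\bar A$, and its probability is at least $c(\hat\sigma-\bar\sigma)$. Therefore
\[
F(x,\bar r)-F(x,r(x))\ge c\norm v^2 .
\]
The Lipschitz bound on $F(x,\cdot)$ gives $\bar r-r(x)\ge\kappa\norm v^2$ for some $\kappa>0$. The continuous function $r(x)-\kappa\norm x^2$ is thus midpoint convex, and hence convex.
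\end{proof}

\end{document}
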